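# Computational-Statistical Tradeoffs for Structure Detection in Zero-Field Ising Antiferromagnets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of combinatorial structures in a zero-field antiferromagnetic Ising model on $d$ spins whose nonzero couplings are at least $\theta$. We assume no upper bound on the couplings and no decay of correlations. For fixed $\theta$ and unrestricted degree, deciding whether the graph has an edge takes $d^{3/4}$ samples, while algorithms that make polynomially many oracle queries need $d$ samples, both up to logarithmic factors. We also find the curve between these points. For $1\le D\le d^{3/4}$, a test running in time $d^{O(D)}$ succeeds with $O(dD^{-1/3}\log d)$ samples, and polynomials of degree $D$ are powerless with $o(dD^{-1/3})$ samples. The same rates hold for detecting that the graph contains any given subgraph on at most $\sqrt d/2$ vertices, however sparse. For edge detection we obtain the rates for every $\theta$ and every degree bound. When all nonzero couplings are equal the gap persists, but we only locate the statistical exponent in $[2/3,3/4]$.

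## 1. Introduction

A graphical model describes the dependence among $d$ variables by a graph. Often one does not need the whole graph, and only asks whether it contains a clique, a matching, or any edge at all. Such a question may require far fewer samples than learning the graph. It may also have a computational-statistical gap, meaning that fast tests need many more samples than unrestricted ones.

Jin, Wang and Lu (2020) studied this gap for ferromagnetic Ising models. They found it for cliques and nearest neighbor graphs but not for perfect matchings, and related it to the edge density of the structure. They proposed the antiferromagnetic model as a next step. The ferromagnetic analysis does not carry over, because it relies on the fact that extra edges only increase correlations. In an antiferromagnet extra edges can cancel correlations, and the model can be as frustrated as a spin glass.

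This paper treats antiferromagnets on arbitrary graphs, with no high-temperature assumption. The table gives the number of samples needed to detect an edge, up to logarithmic factors, when the couplings have magnitude at least $\theta\le1$ and the degree is unrestricted.

| Couplings | All tests | Efficient tests |
|---|---|---|
| Ferromagnetic (known) | $\theta^{-2}$ | $\theta^{-2}$ |
| Arbitrary signs | $\theta^{-2}+d$ | $\theta^{-2}+d$ |
| Antiferromagnetic | $\theta^{-2}+d^{3/4}$ | $\theta^{-2}+d$ |

The lower bound in the last cell is for oracle algorithms and low-degree polynomials. All the other lower bounds hold for every test. Only the antiferromagnetic class has a gap, and the gap needs no sparsity assumption.

**Related work:** Lu et al. (2018) link gaps to edge density in Gaussian graphical models. Cao et al. (2018) show that arboricity governs detection in high-temperature ferromagnets. Daskalakis et al. (2018) test independence under a separation in symmetrized KL divergence, and their bounds for general Ising models grow with the largest coupling. Bezáková et al. (2019) prove hardness of identity testing against a given antiferromagnet, whereas our null is the uniform distribution.

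Two works are closest to ours. Neykov and Liu (2017) obtain information-theoretic lower bounds from an antiferromagnetic clique hidden among independent spins. The idea of concealing a structure in such a clique is theirs, and so in essence is the degree term in our statistical lower bound. Kelner et al. (2024) give low-degree evidence for a $\Delta$ versus $\Delta^2$ gap in testing emptiness of a Gaussian graphical model of degree $\Delta$, with a matching efficient test. Their bound comes from negatively spiked sparse PCA, as does the concurrent one of Buhai et al. (2024). Our rates at small degree are the Ising counterpart. To our knowledge, the upper bounds for all antiferromagnets, the gap at unrestricted degree and the curve $dD^{-1/3}$ are new.

A tradeoff of the form $m^2/D$ for $m$-sparse PCA is due to Ding et al. (2019). The exponents $2/3$ and $3/4$ also occur in community detection with known and unknown edge density (Arias-Castro and Verzelen, 2014). Our correlations with the total magnetization play the role of their degree variance test.

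**Contributions:** (1) For every maximum degree $\Delta$ and integer $D\le\Delta\wedge d^{3/4}$, we give a test that examines $d^{O(D)}$ statistics and detects every nonempty antiferromagnet from
$$O\Big(\big(\theta^{-2}+\min\{\Delta^2/D,\ d/D^{1/3}\}\big)\log d\Big)$$
samples. (2) For edge detection we match this rate up to logarithms: for polynomials of each degree $D$, for oracle algorithms at $D=1$, and for all tests at the largest $D$. The main new construction is a clique whose couplings are tuned so that the total magnetization has exactly its null variance. (3) For fixed $\theta$, the same lower bounds hold for every structure on at most $(\Delta\wedge\sqrt d)/2$ vertices. Edge density therefore has no effect on these rates.

**Notation:** We write $[d]=\{1,\dots,d\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The letters $c,C$ denote positive constants that may change from line to line. Limits are taken as $d\to\infty$. All other parameters may depend on $d$, and $n\ge1$.

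## 2. Background

### 2.1. Zero-field antiferromagnetic Ising model

For a symmetric matrix $J$ with zero diagonal, let
$$\mathbb P_J(X=x)\propto\exp\Big(-\sum_{u<v}J_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^d .$$
Its graph $G(J)$ has an edge wherever $J_{uv}\ne0$, and $\mathbb P_0$ is uniform. The model is *antiferromagnetic* if $J\ge0$ entrywise. It is *simple* if its entries lie in $\{0,\theta\}$.

### 2.2. Computational models

**Definition 2.1 (Oracle model).** An algorithm adaptively submits queries $q:\{\pm1\}^d\to[-1,1]$. An oracle with sample size $n$ answers each with a number within $\max\{1/n,\sqrt{\operatorname{Var}q(X)/n}\}$ of $\mathbb Eq(X)$.

This is a statistical query model as in Feldman et al. (2013). The version in Jin et al. (2020) enlarges the tolerance according to the logarithm of the size of the query space. Our oracle lower bound carries over to that version with a different constant, and our oracle upper bound carries over with a factor $\log d$.

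**Definition 2.2 (Low-degree polynomials).** Given a prior on $J$, let $L$ be the density of the resulting law of $n$ samples with respect to $\mathbb P_0^{\otimes n}$. Let $L^{\le D}$ be its projection in $L^2(\mathbb P_0^{\otimes n})$ onto polynomials of total degree at most $D$. We say that degree $D$ is *powerless* against a class if $\|L^{\le D}\|\to1$ for some priors on that class.

In that case the means of any polynomial of degree $D$ under the two hypotheses differ by $o(1)$ null standard deviations. Degree $D$ is a common proxy for running time $\exp(\widetilde O(D))$ (Hopkins, 2018; Ding et al., 2019). That correspondence is conjectural, and our theorems do not use it.

### 2.3. Structure detection

Let $d\ge16$, $\theta>0$ and $4\le\Delta\le d-1$. Throughout, $H$ is a graph with at least one edge and at most $(\Delta\wedge\sqrt d)/2$ vertices.

Let $\mathcal A(H)$ be the set of $J$ with entries in $\{0\}\cup[\theta,\infty)$ such that $G(J)$ has maximum degree at most $\Delta$ and contains a copy of $H$. Let $\mathcal A_=(H)$ consist of its simple members. From $n$ independent samples we test
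$$\mathbf H_0:J=0\qquad\text{versus}\qquad\mathbf H_1:J\in\mathcal C,$$
where $\mathcal C$ is one of these classes. The *risk* of a test $\psi$ is $\mathbb P_0(\psi=1)+\sup_{J\in\mathcal C}\mathbb P_J(\psi=0)$.

The choice $H=K_2$ is *edge detection*, and $\mathcal A(K_2)$ contains every other class above. Other choices of $H$ give clique, perfect matching and nearest neighbor graph detection.

## 3. Main Results

The rates are expressed through
$$\rho(D)=\min\Big\{\frac{\Delta^2}{D},\frac{d}{D^{1/3}}\Big\},\qquad \rho_=(D)=\min\Big\{\frac{\Delta^2}{D},\frac{d}{D^{1/2}}\Big\},$$
where $D$ is a positive integer. Both equal $\Delta^2\wedge d$ at $D=1$.

The exponent $1/3$ arises as follows. A vertex with about $m\ge D$ comparable couplings can be exposed in two ways. Scanning sets of $D$ spins takes about $m^2/D$ samples, and correlating spins with the total magnetization takes about $d^{3/2}/m$. The two costs meet at $m=\sqrt d\,D^{1/3}$.

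### 3.1. Computational Lower Bounds

**Theorem 3.1 (Oracle Lower Bound).** *There is an absolute constant $c>0$ with the following property. Fix $\eta>0$ and suppose that*
$$n\le c\,\big(\theta^{-2}+(\Delta^2\wedge d)\big)/\log^2d .$$
*Then there is an oracle under which every algorithm making at most $d^\eta$ queries has risk at least $1-o(1)$ against $\mathcal A_=(H)$, and hence against $\mathcal A(H)$.*

*Proof.* See Appendix A.4. □

**Theorem 3.2 (Low-Degree Lower Bound).** *Degree $D$ is powerless*

*(a) against $\mathcal A(H)$, if $D\le\Delta\wedge d^{3/4}$ and $n=o(\rho(D))$;*

*(b) against $\mathcal A_=(H)$, if $D\le\Delta\wedge d^{2/3}$ and $n=o(\rho_=(D))$.*

*For $H=K_2$, the term $\theta^{-2}$ may be added to either rate.*

*Proof.* See Appendix A.5. □

### 3.2. Computational Upper Bounds

Let $g(x)=\sin(d^{-1/2}\sum_ux_u)$. Under the null, $\mathbb E_0[X_ug(X)]$ equals
$$\beta=\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\in\big[1/(3\sqrt d),\,1/\sqrt d\big].$$
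For $I=(i_1,\dots,i_k)\in[d]^k$, let $q_I(x)=\cos\big(k^{-1/2}\sum_jx_{i_j}\big)$. The test $\psi_D$ rejects if any of the following occurs.

- **(T1)** The sample mean of some $x_ux_v$ with $u\ne v$, or of some $x_ug(x)$, differs from its null mean by more than $4\sqrt{\log d/n}$.
- **(T2)** For some $2\le k\le D$ and $I\in[d]^k$, the sample mean of $q_I$ differs from its null mean by more than $4\sqrt{k\log d/n}$.
- **(T3)** The mean test of Lemma B.2 rejects for the vector $Xg(X)-\beta\mathbf 1$, or for one of the vectors $(X_vX_u)_{u\ne v}$ with $v\in[d]$.

The test does not use the values of $\theta$, $\Delta$ or $H$.

**Theorem 3.3 (Time-Sample Tradeoff).** *Let $1\le D\le\Delta\wedge d^{3/4}$. The test $\psi_D$ runs in time $n\,d^{O(D)}$. For an absolute constant $C$, its risk against $\mathcal A(K_2)$ is at most $1/d$ whenever*
$$n\ge C\big(\theta^{-2}+\rho(D)\big)\log d .$$

*Proof.* See Appendix B.3. □

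**Theorem 3.4 (Oracle Upper Bound).** *If $n\ge C(\theta^{-2}+(\Delta^2\wedge d))$, an algorithm making the at most $d^2$ queries in (T1) has risk zero against $\mathcal A(K_2)$ under every oracle.*

*Proof.* See Appendix B.3. □

Both proofs use only the conditional law of one non-isolated spin given the others. This is why no assumption on the temperature or on the rest of the graph is needed.

### 3.3. Information Upper Bound

**Corollary 3.1.** *If $n\ge C\big(\theta^{-2}+(\Delta\wedge d^{3/4})\big)\log d$, some test has risk at most $1/d$ against $\mathcal A(K_2)$.*

*Proof.* Apply Theorem 3.3 with $D=\lfloor\Delta\wedge d^{3/4}\rfloor$, for which $\rho(D)\le2(\Delta\wedge d^{3/4})$. □

### 3.4. Information Lower Bounds

**Theorem 3.5.** *Every test has risk at least $1-o(1)$*

*(a) against $\mathcal A(H)$, if $n=o(\Delta\wedge d^{3/4})$;*

*(b) against $\mathcal A_=(H)$, if $n=o(\Delta\wedge d^{2/3})$.*

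*For $H=K_2$, the term $\theta^{-2}$ may be added to either rate.*

*Proof.* See Appendix C. □

The exponent $3/4$ does not depend on very large couplings. For fixed $\theta,\epsilon>0$, the models behind Theorems 3.2(a) and 3.5(a) can be chosen with all nonzero couplings in $[\theta,(1+\epsilon)\theta]$; see Lemma A.3.

**Corollary 3.2 (Gaps for Every Structure).** *Fix $\theta>0$, and let $H$ be any graph allowed in Section 2.3. The following sample sizes are necessary and sufficient up to logarithmic factors.*

1. *For $\mathcal A(H)$, they are $\Delta\wedge d^{3/4}$ for unrestricted tests and $\Delta^2\wedge d$ for polynomially many oracle queries.*
2. *For $\mathcal A_=(H)$, the oracle rate is the same, and the unrestricted rate is $\Delta$ if $\Delta\le d^{2/3}$.*

*For $\mathcal A_=(H)$ with $\Delta>d^{2/3}$, the unrestricted rate lies between $d^{2/3}$ and $d^{3/4}\log d$, up to constants. It is thus still polynomially below the oracle rate $d$.*

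*Proof.* Combine Theorems 3.1, 3.4 and 3.5 with Corollary 3.1. □

In particular, perfect matchings have a gap in antiferromagnets, although they have none in ferromagnets. It matters here that the alternative *contains* $H$. If the graph had to be exactly a matching, flipping one spin on each edge would give a ferromagnet.

### 3.5. Couplings of Arbitrary Sign

Dropping the sign constraint closes the gap, because it raises the statistical cost to $d$.

**Theorem 3.6.** *Let $\mathcal M$ be the set of all $J\ne0$ whose nonzero entries have magnitude at least $\theta$. A polynomial-time test has risk at most $1/d$ against $\mathcal M$ if $n\ge C(\theta^{-2}+d)\log d$. Every test has risk at least $1-o(1)$ against $\mathcal M$ if $n=o(\theta^{-2}+d/\log d)$.*

*Proof.* See Appendix D. □

## 4. Conclusion

For zero-field antiferromagnets with a minimum coupling strength, we have determined the sample size for edge detection up to logarithms. The result covers unrestricted tests, polynomially many oracle queries, and the low-degree tradeoff between them. For fixed $\theta$, the same rates apply to every structure on at most $(\Delta\wedge\sqrt d)/2$ vertices.

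Three questions remain open. For simple models with $\Delta>d^{2/3}$, we have not determined the statistical exponent within $[2/3,3/4]$. When $\theta^{-2}$ dominates the statistical rate, our statistical bounds match only for edge detection. Finally, our computational lower bounds concern two restricted models, and we do not have a reduction from a problem such as planted clique.

## A. Proofs of the Computational Lower Bounds

For a law $\nu$ on $\{\pm1\}^m$, write
$$\hat\nu(T)=\mathbb E_\nu\prod_{u\in T}X_u,\qquad M=\sum_{u\le m}X_u,\qquad\sigma(\nu)=\mathbb E_\nu M^2-m .$$
Densities are taken with respect to the uniform law.

### A.1. Fourier coefficients

Let $x\in\{\pm1\}^\ell$ have sum $t$, and let $e_j(x)$ be its $j$-th elementary symmetric polynomial. Then $\sum_je_j(x)z^j=(1-z^2)^{(\ell-|t|)/2}(1\pm z)^{|t|}$. Cauchy's estimate gives
$$|e_j(x)|\le r^{-j}\exp(\ell r^2/2+|t|r)\qquad\text{for all }r>0.\tag{1}$$

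**Lemma A.1.** *Split $[m]$ into one block or two equal blocks, with spin sums $M_a$. Suppose that $\nu$ is invariant under permutations within blocks and that*
$$\mathbb E_\nu\exp\Big(\sum_aM_a^2/(Km)\Big)\le K.\tag{2}$$
*Then, for some $B=B(K)\ge1$ and all nonempty $T$,*
$$|\hat\nu(T)|\le(B|T|/m)^{|T|/2}.\tag{3}$$

*Proof.* Given the block sums, the blocks are independent and uniform subject to those sums. In a block of size $\ell\ge m/2$ with sum $t$, a product of $j\ge1$ distinct spins has conditional mean $e_j/\binom\ell j$. Apply (1) with $r=\sqrt{j/\ell}$ and use $\binom\ell j\ge(\ell/j)^j$. The conditional mean is then at most
$$(j/\ell)^{j/2}e^{j/2+|t|\sqrt{j/\ell}}\le(2j/m)^{j/2}e^{(1+K)j/2}\,e^{t^2/(Km)}$$
in absolute value. Multiply over the blocks and apply (2). □

### A.2. Two hard models

**Lemma A.2 (Clique).** *Let $m$ be even, and let $\nu\propto e^{-\theta M^2/2}$ be the simple antiferromagnet on $K_m$. Put $\alpha=\theta\wedge m^{-1}$. Then $\nu$ has density at most $m+1$, and $|\sigma(\nu)|\le m$. For an absolute constant $B\ge1$ and all nonempty $T$, we have $|\hat\nu(T)|\le(B\alpha|T|)^{|T|/2}$.*

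*Proof.* The density is at most $1/\mathbb P_0(M=0)\le m+1$. It is a decreasing function of $M^2$, so increasing functions of $M^2$ have no larger mean under $\nu$ than under $\mathbb P_0$. Hence $\mathbb E_\nu M^2\le m$ and $\mathbb E_\nu e^{M^2/(4m)}\le\sqrt2$. Lemma A.1 now covers the case $\theta\ge1/m$.

For $\theta<1/m$, write $e^{-\theta M^2/2}=\mathbb Ee^{iWM}$ with $W\sim N(0,\theta)$. Then
$$\hat\nu(T)=\frac{\mathbb E[(i\sin W)^{|T|}\cos^{m-|T|}W]}{\mathbb E_0e^{-\theta M^2/2}} .$$
The numerator has modulus at most $\mathbb E|W|^{|T|}\le(\theta|T|)^{|T|/2}$. The denominator is at least $e^{-1/2}$ by Jensen's inequality. □

When $m$ is large, the clique is betrayed by the reduced variance of $M$. The next model removes this signal. Call a law *two-block symmetric* if it is invariant under $x\mapsto-x$ and under permutations within each half of $[m]$.

**Lemma A.3 (Balanced clique).** *Fix an integer $p\ge1$ and put $\kappa=2(p^2+(p+1)^2)$. Let $m\to\infty$ through multiples of $4$, with $m\le d$ and $\theta m\to\infty$. There are constants $K,B$ depending only on $p$ such that the following hold for large $m$.*

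*(a) Some antiferromagnet on $K_m$ with couplings in $[\theta,(1+1/p)^2(\theta+\kappa/m)]$ has a two-block symmetric law $\nu$ that satisfies (2) and $\sigma(\nu)=0$.*

*(b) Within total variation distance $Kd^{-3}$ of $\nu$ there is a two-block symmetric law $\nu'$ that satisfies (2) with $2K$ in place of $K$, has $|\sigma(\nu')|\le1$, and has density at most $d^B$.*

*Proof.* Let $b_u=p$ on the first half and $b_u=p+1$ on the second. Put $U=\sum_ub_uX_u$ and $\lambda=(\theta+\kappa/m)/p^2$. For $\gamma\in[\kappa-2,\kappa-\frac12]$, define
$$\nu_\gamma\propto\exp\big(-\lambda U^2/2+\gamma M^2/(2m)\big).$$
This is the Ising model with $J_{uv}=\lambda b_ub_v-\gamma/m$, and these couplings lie in the stated interval.

We have $M_1=(p+1)M-U$ and $M_2=U-pM$. So $(M_1,M_2)\mapsto(U,M)$ is a bijection of $(2\mathbb Z)^2$, and
$$M_1^2+M_2^2=\tfrac\kappa2M^2-2(2p+1)UM+2U^2 .$$
By Stirling's formula, the uniform probability of a value of $(M_1,M_2)$ is at most $(C/m)e^{-(M_1^2+M_2^2)/m}$. For even $M_1,M_2=O(\sqrt m)$ this is an asymptotic equality with $C=4/\pi$.

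Let $f(U,M)$ be $m$ times this probability times $\exp(-\lambda U^2/2+\gamma M^2/(2m))$. We use $\lambda m\to\infty$, $\kappa-\gamma\ge1/2$, and the bound $2(2p+1)|UM|\le M^2/8+8(2p+1)^2U^2$. Uniformly in $\gamma$, they give
$$f(U,M)\le C\exp\big(-\lambda U^2/4-M^2/(8m)\big).\tag{4}$$
For each fixed $R$, on the region $|U|\le R/\sqrt\lambda$, $|M|\le R\sqrt m$ we have $U=o(\sqrt m)$. There, uniformly in $\gamma$,
$$f(U,M)=(4/\pi+o(1))\exp\big(-\lambda U^2/2-(\kappa-\gamma)M^2/(2m)\big).\tag{5}$$

It follows that $\sum f$ has order $\sqrt m(1+\lambda^{-1/2})$. By (4), the fraction of this sum that lies outside the region tends to zero as $R\to\infty$, uniformly in $m$. For a large constant $K$ we also have
$$(M_1^2+M_2^2)/(Km)\le\lambda U^2/8+M^2/(16m),$$
so (4) gives (2) for every $\gamma$ in the interval.

By (5), $M/\sqrt m$ converges in law to $N(0,1/(\kappa-\gamma))$ for each fixed $\gamma$. By (2), its second moment converges as well. Thus $\mathbb EM^2/m$ tends to $1/2$ at $\gamma=\kappa-2$ and to $2$ at $\gamma=\kappa-\frac12$. By continuity, some intermediate $\gamma$ has $\sigma(\nu_\gamma)=0$. This proves (a).

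For (b), condition $\nu$ on $M^2\le6Km\log d$. By (2), this removes mass at most $Kd^{-3}$. It therefore changes $\mathbb EM^2$ by at most $Km^2d^{-3}\le1$, and it at most doubles the left side of (2). The new density is at most
$$2d^{3\kappa K}/\mathbb P_0(M_1=M_2=0)\le2m^2d^{3\kappa K}.\qquad\square$$

### A.3. Second moments

For an injection $\pi:[m]\to[d]$, let $\mathbb P_\pi$ place $\nu$ on the image of $\pi$ and independent uniform spins elsewhere. Our prior takes $\pi$ uniformly at random.

Let $\pi,\pi'$ be independent, and let $k$ be the size of the intersection of their images. Put $\bar k=\mathbb Ek=m^2/d$. Conditionally on $\pi$, a union bound gives
$$\mathbb P(k\ge j)\le\tbinom mj(m/d)^j\le(e\bar k/j)^j.\tag{6}$$
Define
$$\chi(z)=\sum_{T\subseteq[d]}\hat{\mathbb P}_\pi(T)\hat{\mathbb P}_{\pi'}(T)z^{|T|}=\sum_j\chi_jz^j .$$
By Parseval's identity, $\chi(1)\ge0$ is the inner product of the two densities, and
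$$\|L\|^2=\mathbb E\,\chi(1)^n,\qquad\|L^{\le D}\|^2=\mathbb E\,[\chi(z)^n]_{\le D}.$$
Here $[\cdot]_{\le D}$ is the sum of the coefficients of degree at most $D$.

If $\nu$ is invariant under $x\mapsto-x$ and satisfies (3), then $\chi_j=0$ for odd $j$. For even $j\ge2$,
$$|\chi_j|\le\tbinom kj(Bj/m)^j\le w^j,\qquad w:=eBk/m.\tag{7}$$

**Proposition A.1.** *Let $m\le d^{3/4}$ be even. Let $\nu$ be two-block symmetric and satisfy (3) with a fixed $B\ge1$. Suppose that $n\,\sigma(\nu)^2=o(d^2)$.*

*(i) If $n=o(m)$ and $\nu$ has density at most $d^B$, then $\|L\|\to1$.*

*(ii) If $D\le2m$, $m\le\sqrt d\,D^{1/3}$ and $n=o(m^2/D)$, then $\|L^{\le D}\|\to1$.*

*Proof.* Both norms are at least $1$, so only upper bounds are needed. Constants may depend on $B$, and we write $\sigma=\sigma(\nu)$.

*Step 1: small overlaps.* Suppose that $1\vee\bar k\le k_0\le m/(4eB)$ and
$$\epsilon:=n\Big(\frac{\sigma^2}{d^2}+\frac m{d^{3/2}}+\frac{k_0}{m^2}\Big)\to0 .$$
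We claim that
$$\mathbb E[\chi(1)^n;\,k\le k_0]\le1+o(1).\tag{8}$$

Let $V_1,V_2$ be the halves of $[m]$. Let $c_{ab}$ be the correlation of two distinct spins in $V_a$ and $V_b$. By (3), $|c_{ab}|\le2B/m$, and hence $\sigma=(m^2/4)\sum_{a,b}c_{ab}+O(1)$.

Put $k_{aa'}=|\pi(V_a)\cap\pi'(V_{a'})|$ and $\delta=\sum_{a,a'}|k_{aa'}-\bar k/4|$. Then
$$2\chi_2=\sum_{a,a',b,b'}c_{ab}c_{a'b'}k_{aa'}k_{bb'}-\sum_{a,a'}c_{aa}c_{a'a'}k_{aa'} .$$
Replacing each $k_{aa'}$ by $\bar k/4$ in the first sum gives $(\sigma+O(1))^2/d^2$. Therefore
$$|\chi_2|\le C\Big(\frac{\sigma^2+1}{d^2}+\frac{\bar k\delta+\delta^2+k}{m^2}\Big).$$
On $\{k\le k_0\}$ we have $w\le1/4$, $k\le\bar k+\delta$ and $\delta\le2k_0\le m$. By (7),
$$\sum_{j\ge4}|\chi_j|\le2w^4\le C\big((m/d)^4+\delta^2/m^2\big).$$
Moreover $(m/d)^4\le m/d^{3/2}$, because $m\le d^{3/4}$.

Let $\xi=\delta^2/(\delta\vee\bar k)$. Each $k_{aa'}$ is hypergeometric with mean $\bar k/4$, so it satisfies the same Bernstein inequality as a binomial (Hoeffding, 1963). Thus $\mathbb P(\xi>t)\le8e^{-ct}$ for all $t>0$.

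On $\{k\le k_0\}$ we have $\delta^2\le2k_0\xi$ and $\delta\le\xi+\sqrt{\bar k\xi}$. Since $\bar k^{3/2}/m^2=m/d^{3/2}$, the preceding bounds combine to
$$n(\chi(1)-1)\le C\epsilon(1+\xi).$$
The left side of (8) is therefore at most $\mathbb Ee^{C\epsilon(1+\xi)}$, which tends to $1$.

*Step 2: proof of (i).* Take $k_0=m/(4eB)$. Step 1 applies because $n=o(m)$ and $m^2\le d^{3/2}$. By (6), for large $d$,
$$\mathbb E[\chi(1)^n;\,k>k_0]\le d^{Bn}(Cm/d)^{k_0}\le d^{Bn-k_0/5}\to0 .$$

*Step 3: proof of (ii).* Let $\omega=nD/m^2\to0$ and
$$k_0=\min\{D\omega^{-1/4},\,m/(4eB)\}.$$
Since $\bar k\le D\le2m$, we have $k_0\to\infty$, $\bar k/k_0\to0$ and $D/k_0\le C$. Also,
$$nm/d^{3/2}\le\omega,\qquad nk_0/m^2\le\omega^{3/4},\qquad nk_0^2/m^2\le\sqrt\omega\,D .$$
In particular Step 1 applies. By (7), the coefficients of $\chi(z)^n$ are bounded in absolute value by those of $(1-w^2z^2)^{-n}$.

On $\{k\le k_0\}$, evaluate this series at $z=2$ to obtain
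$$\big|\chi(1)^n-[\chi(z)^n]_{\le D}\big|\le2^{-D}\big((1-4w^2)^{-n}-1\big)\le2^{-D}\big(e^{C\sqrt\omega D}-1\big).$$
The right side tends to zero uniformly in $D\ge1$. With (8), this event contributes at most $1+o(1)$.

On $\{k>k_0\}$, evaluate the series at $z=k_0/k<1$. For large $d$,
$$\big|[\chi(z)^n]_{\le D}\big|\le(k/k_0)^De^{C\sqrt\omega D}\le(ek/k_0)^D\le e^{Dk/k_0}\le e^{Ck}.$$
By (6), this event contributes at most $\sum_{j>k_0}(e^{C+1}\bar k/k_0)^j$, which tends to zero. □

### A.4. Proof of Theorem 3.1

We use the statistical dimension argument of Feldman et al. (2013). Let $m$ be the largest even integer not exceeding $\Delta\wedge\sqrt d$, and let $\nu$ be the clique of Lemma A.2. Every $\mathbb P_\pi$ is then a model in $\mathcal A_=(H)$, and $\bar k\le1$.

Put $\ell=\lceil\log d\rceil$ and $\tau=2eB\ell\alpha$. For $c$ small enough, the hypothesis gives $n\le1/(8\tau^2)$. In particular $\tau^2\le1/8$.

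By Lemma A.2, inequality (7) holds with $w=eBk\alpha$. If $k<\ell$, then $|\chi(1)-1|\le2w^2\le\tau^2/2$. For every $k$ we have $|\chi(1)-1|\le d^2\tau^2$. This follows from (7) when $m\tau\le1$, and from $0\le\chi(1)\le m+1$ when $m\tau>1$.

Fix a function $f$. Let $\mathcal S$ be the set of $\pi$ with $\mathbb E_\pi f-\mathbb E_0f>\tau\sqrt{\operatorname{Var}_0f}$, and let $\phi$ be its probability. Cauchy-Schwarz and (6) give
$$\tau^2\phi^2\le\mathbb E\big[\mathbf 1_{\mathcal S}(\pi)\mathbf 1_{\mathcal S}(\pi')(\chi(1)-1)\big]\le\tau^2\phi^2/2+\phi\,d^2\tau^2(e/\ell)^\ell .$$
Hence $\phi\le2d^2(e/\ell)^\ell$, which is smaller than any fixed power of $1/d$.

For a query $q$, put $\bar q=q-\mathbb E_0q$ and $s^2=\operatorname{Var}_0q$. Apply the last bound to $\pm\bar q$ and $-\bar q^2$, noting that $\operatorname{Var}_0\bar q^2\le4s^2$. Outside a set of $\pi$ of probability at most $6d^2(e/\ell)^\ell$,
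$$|\mathbb E_\pi\bar q|\le\tau s,\qquad\operatorname{Var}_\pi q\ge s^2-2\tau s-\tau^2s^2 .$$
If $s\le8\tau$, then $|\mathbb E_\pi\bar q|\le8\tau^2\le1/n$. Otherwise $\operatorname{Var}_\pi q\ge s^2/2$, and so $|\mathbb E_\pi\bar q|\le\sqrt{\operatorname{Var}_\pi q/n}$. In both cases $\mathbb E_0q$ is an admissible answer under $\mathbb P_\pi$.

Let the oracle return $\mathbb E_0q$ whenever this is admissible, and the true mean otherwise. Fix the random bits of the algorithm. Under the null it makes a fixed sequence of at most $d^\eta$ queries. By a union bound, it receives the same answers under $\mathbb P_\pi$ for all but an $o(1)$ fraction of $\pi$. Its risk is therefore at least $1-o(1)$. □

### A.5. Proof of Theorem 3.2

Let $m_*=\Delta\wedge\sqrt d\,D^{1/3}$ in case (a), and $m_*=\Delta\wedge\sqrt d\,D^{1/4}$ in case (b). In both cases the rate is $m_*^2/D$, and $D\le m_*\le d^{3/4}$. Since $n\ge1$, we have $m_*\to\infty$.

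Let $m$ be the largest multiple of $4$ not exceeding $m_*$. For large $d$ we have $m\ge m_*/2$, so $K_m$ contains $H$ and has degree less than $\Delta$.

For (a), we may replace $\theta$ by $\theta\vee1$, since this only shrinks the class. Take $\nu$ from Lemma A.3(a). It satisfies (3) by Lemma A.1 and has $\sigma(\nu)=0$, so Proposition A.1(ii) applies.

For (b), take the clique of Lemma A.2. Then
$$n\sigma(\nu)^2/d^2\le nm^2/d^2=o\big(m^4/(Dd^2)\big)=o(1),$$
and Proposition A.1(ii) applies again.

Finally, a single fixed edge with coupling $\theta$ has
$$\|L\|^2=(1+\tanh^2\theta)^n\to1\qquad\text{if }n=o(\theta^{-2}).\tag{9}$$
For $H=K_2$, use this alternative whenever $\theta^{-2}$ is the larger term of the rate. □

## B. Proofs of the Computational Upper Bounds

### B.1. What one vertex reveals

Fix $J\in\mathcal A(K_2)$ and a non-isolated vertex $v$. Let $a\ge0$ be row $v$ of $J$, and put
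$$A=\|a\|_1,\qquad m=A^2/\|a\|_2^2,\qquad h=\langle a,X\rangle .$$
In this appendix $m$ is the *effective degree* of $v$. It satisfies $1\le m\le\Delta$. Since $\|a\|_2^2\ge\theta A$, we also have $A\ge\theta m$.

Let $\Gamma_u=\mathbb E_J[X_vX_u]$ for $u\ne v$, and $\Gamma_v=0$. Define
$$\varepsilon=\max_{u\ne u'}|\mathbb E_J[X_uX_{u'}]|,\qquad y=\mathbb E_J[Xg(X)]-\beta\mathbf 1 .$$
The only property of the model that we use is $\mathbb E_J[X_v\mid X_{-v}]=-\tanh h$. It implies
$$\mathbb E_J[h\tanh h]=-\langle a,\Gamma\rangle\le\varepsilon A.\tag{10}$$
The bound $e^{2t}\ge1+2t$ gives $\tanh t\ge t/(1+t)$ for $t\ge0$. Hence, for all real $t$,
$$t\tanh t\ge\frac{t^2}{1+|t|},\qquad|t-\tanh t|\le t\tanh t.\tag{11}$$

**Lemma B.1.**

*(a) We have $\varepsilon\ge1/(\theta^{-1}+2m)$. If $A\le12$, then also $\varepsilon\ge\theta/25$.*

*(b) Let $k$ be an integer with $2\le k\le m/2$. Either some $I\in[d]^k$ has $\mathbb E_Jq_I-\mathbb E_0q_I\ge k/(60m)$, or*
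$$\varepsilon\ge\frac1{120(\theta^{-1}+m/\sqrt k)} .$$

*(c) If $A\ge12$, then $\varepsilon+2\|y\|_\infty\ge1/(6\sqrt d)$. Moreover, at least one of the following holds:*
$$\|y\|_\infty\ge\frac{\theta m}{12\sqrt d},\qquad\|\Gamma\|_2+\|y\|_2\ge\frac1{12}\sqrt{\frac md}.$$

*Proof.* (a) We have $|h|\le A$ and $\mathbb E_Jh^2\ge A^2/m-\varepsilon A^2$. By (10) and (11),
$$\varepsilon A(1+A)\ge A^2/m-\varepsilon A^2 .$$
Thus $\varepsilon\ge A/(m(1+2A))$. Both claims follow from $A\ge\theta m$.

(b) As in Maurey's empirical method, draw the entries of $I$ independently from the distribution $a/A$. Put $t=k^{-1/2}$ and $\zeta=h/A\in[-1,1]$. For fixed $X$, the average of $q_I(X)$ over $I$ is
$$F(\zeta)=\operatorname{Re}(\cos t+i\zeta\sin t)^k .$$
The function $F$ is even, and $|F^{(j)}|\le k^{j/2}$ on $[-1,1]$. Since $\sin^2t\ge0.84/k$ and $\cos^{k-2}t\ge1/2$,
$$-F''(0)=k(k-1)\sin^2t\,\cos^{k-2}t\ge k/5 .$$
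By Taylor's theorem, $G=F(0)-F$ satisfies
$$k\zeta^2/10-k^2\zeta^4/24\le G(\zeta)\le2\,(k\zeta^2\wedge1).$$
Under the null, $\mathbb E_0\zeta^2=1/m$ and $\mathbb E_0\zeta^4\le3/m^2$. As $k\le m/2$, this gives $\mathbb E_0G\ge k/(30m)$.

The average of $\mathbb E_Jq_I-\mathbb E_0q_I$ over $I$ is $\mathbb E_0G-\mathbb E_JG$. If the first alternative fails, then $\mathbb E_JG\ge k/(60m)$, and hence $\mathbb E_J(k\zeta^2\wedge1)\ge k/(120m)$. The function $s\mapsto As^2/(1+As)$ increases on $[0,\infty)$, so (10) and (11) give
$$\varepsilon\ge\mathbb E_J\frac{A\zeta^2}{1+A|\zeta|}\ge\frac A{k+A\sqrt k}\,\mathbb E_J(k\zeta^2\wedge1)\ge\frac1{120(m/A+m/\sqrt k)} .$$
Finally, $m/A\le\theta^{-1}$.

(c) Let $g'=\sin(d^{-1/2}\sum_{u\ne v}X_u)$. It does not depend on $X_v$, and $|g-g'|\le d^{-1/2}$. Therefore
$$\mathbb E_J[g\tanh h]\le-\mathbb E_J[X_vg']+d^{-1/2}\le-\beta-y_v+2d^{-1/2}.$$
Using $|g|\le1$, (11) and (10), we obtain
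$$\beta A+\langle a,y\rangle=\mathbb E_J[gh]\le\mathbb E_J|h-\tanh h|+\mathbb E_J[g\tanh h]\le-\langle a,\Gamma\rangle+\|y\|_\infty+2d^{-1/2}.$$
Since $\beta\ge1/(3\sqrt d)$ and $A\ge12$, it follows that
$$\frac A{6\sqrt d}\le|\langle a,\Gamma+y\rangle|+\|y\|_\infty.\tag{12}$$
Bounding the inner product by $A(\varepsilon+\|y\|_\infty)$ gives the first claim. Bounding it by $(A/\sqrt m)(\|\Gamma\|_2+\|y\|_2)$ and using $A\ge\theta m$ gives the second. □

### B.2. A mean test without concentration under the alternative

At low temperature we have no concentration inequality for $\mathbb P_J$. The next lemma avoids the need for one by also rejecting when the second moments are large. This device is due to Canonne et al. (2021). We prove the version we need.

**Lemma B.2.** *Let $Z\in\mathbb R^p$ satisfy $\|Z\|_2^2\le4p$ almost surely, and let $0<r\le1$ and $0<\delta<1/2$. For an absolute constant $C_1$, there is a test based on $C_1\sqrt p\,r^{-2}\log(1/\delta)$ copies of $Z$ with the following guarantees, each holding with probability at least $1-\delta$.*

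- *It accepts if $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq I$.*
- *It rejects if $\|\mathbb EZ\|_2\ge r$.*

*It takes time $O(p^2)$ per copy.*

*Proof.* It suffices to achieve error $1/10$ and then take a majority vote over independent repetitions. Use two independent batches $Z_i,Z_j'$ of size $N\ge C_0\sqrt p/r^2$, and let
$$T_1=N^{-2}\sum_{i,j}\langle Z_i,Z_j'\rangle,\qquad T_2=N^{-2}\sum_{i,j}\langle Z_i,Z_j'\rangle^2 .$$
These can be computed from the empirical first and second moments of the batches. Reject if $T_1\ge r^2/2$ or $T_2\ge20p$.

Write $\mu=\mathbb EZ$, $\Sigma=\mathbb EZZ^\top$ and $S=\operatorname{tr}\Sigma^2$. Then $\mathbb ET_1=\|\mu\|_2^2$, $\mathbb ET_2=S$ and $\|\Sigma\|_{\rm op}\le\sqrt S$. An average of this form with symmetric kernel $f$ has variance at most
$$\mathbb Ef^2/N^2+2\,\mathbb E\big[\mathbb E(f\mid Z)^2\big]/N .$$

Suppose that $\mu=0$ and $\Sigma\preceq I$. Then $S\le p$, so $\mathbb P(T_2\ge20p)\le1/20$. Also $\operatorname{Var}T_1\le p/N^2$, so $\mathbb P(T_1\ge r^2/2)\le4/C_0^2$.

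Suppose that $\|\mu\|_2\ge r$. If $S\le40p$, then
$$\operatorname{Var}T_1\le S/N^2+2\sqrt S\,\|\mu\|_2^2/N\le(40/C_0^2+13/C_0)\|\mu\|_2^4 .$$
If $S>40p$, use $\langle Z,Z'\rangle^2\le16p^2$ and $0\le Z^\top\Sigma Z\le4p\sqrt S$. These give
$$\operatorname{Var}T_2\le16p^2S/N^2+8pS^{3/2}/N\le(1/C_0^2+2/C_0)S^2 .$$
For $C_0$ large, Chebyshev's inequality shows that the test rejects with probability at least $9/10$ in either case. □

### B.3. Proofs of Theorems 3.3 and 3.4

In (T3) we apply Lemma B.2 with $p=d$, $\delta=d^{-3}$ and $r^2=3C_1\sqrt d\log d/n$. We pad the shorter vectors with a zero, and we omit (T3) if $r>1$. Each of the $d+1$ vectors has norm at most $2\sqrt d$. Under the null, each has mean zero and second moment matrix at most $I$.

*Proof of Theorem 3.3.* The null mean of $q_I$ is $\prod_u\cos(n_u/\sqrt k)$, where $n_u$ is the multiplicity of $u$ in $I$. The running time is therefore $n\,d^{O(D)}$.

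Under any law, Hoeffding's inequality and a union bound show that, with probability at least $1-4d^{-6}$, every sample mean in (T1) and (T2) lies within its threshold of its true mean. So the null is rejected with probability at most $4d^{-6}+(d+1)d^{-3}$.

Now fix $J\in\mathcal A(K_2)$ and put $\Lambda=\theta^{-2}+\rho(D)$, so that $n\ge C\Lambda\log d$. If $C$ is large in terms of $c$, the test rejects with probability at least $1-d^{-3}$ whenever one of the following holds:

- **(E1)** $\varepsilon\vee\|y\|_\infty\ge c/\sqrt\Lambda$.
- **(E2)** $|\mathbb E_Jq_I-\mathbb E_0q_I|\ge c\sqrt{k/\Lambda}$ for some $2\le k\le D$ and $I\in[d]^k$.
- **(E3)** $r\le1$ and $\|\Gamma\|_2\vee\|y\|_2\ge r$.

We show that one of them always holds, with an absolute constant $c$. Let $m_D=\Delta\wedge\sqrt d\,D^{1/3}$. Then $m_D\ge D$, and $\rho(D)=m_D^2/D\ge m_D$.

*Case $m\le m_D$.* If $D=1$ or $m<4$, then $m^2\le16\rho(D)$, and Lemma B.1(a) gives (E1). Otherwise let $k=D\wedge\lfloor m/2\rfloor\ge2$. Then
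$$m^2/k\le(m^2/D)\vee3m\le3\rho(D),$$
and Lemma B.1(b) gives (E1) or (E2).

*Case $m>m_D$.* Since $m\le\Delta$, we must have $m_D=\sqrt d\,D^{1/3}$, and so $m>\sqrt d$. If $A\le12$, Lemma B.1(a) gives (E1). Otherwise, by Lemma B.1(c), either $\|y\|_\infty\ge\theta/12$, which gives (E1), or
$$\|\Gamma\|_2\vee\|y\|_2\ge\tfrac1{24}\sqrt{m_D/d}.$$
In this case $\sqrt d/\rho(D)=m_D/d$, so $r^2\le(3C_1/C)\,m_D/d$. Thus (E3) holds for $C$ large.

The two error probabilities sum to at most $1/d$. □

*Proof of Theorem 3.4.* If $\Delta\le\sqrt d$, apply Lemma B.1(a). Otherwise apply part (a) when $A\le12$, and the first claim of part (c) when $A>12$. In every case,
$$\varepsilon\vee\|y\|_\infty\ge c\big(\theta^{-2}+(\Delta^2\wedge d)\big)^{-1/2}>2n^{-1/2}.$$
The oracle's tolerance is at most $n^{-1/2}$. So we reject exactly when some answer differs from its null mean by more than $n^{-1/2}$. □

## C. Proof of Theorem 3.5

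For any prior, every test has risk at least $1-\frac12\sqrt{\|L\|^2-1}$. Let $m$ be the largest multiple of $4$ not exceeding the stated rate. Then $n=o(m)$. For large $d$, the graph $K_m$ contains $H$ and has degree less than $\Delta$.

For (a), replace $\theta$ by $\theta\vee1$ and take $\nu,\nu'$ from Lemma A.3. By Lemma A.1, Proposition A.1(i) applies to $\nu'$. Replacing $\nu'$ by the antiferromagnet $\nu$ changes the law of the $n$ samples by at most $nKd^{-3}=o(1)$ in total variation.

For (b), take the clique of Lemma A.2. Then $n\sigma(\nu)^2/d^2=o(m^3/d^2)=o(1)$, so Proposition A.1(i) applies.

The statement for $H=K_2$ follows from (9). □

## D. Proof of Theorem 3.6

*Upper bound.* Let $Q(x)=-\sum_{u<v}J_{uv}x_ux_v$ and $s^2=\sum_{u<v}J_{uv}^2$. Then $\mathbb E_0Q=0$ and $\mathbb E_0Q^2=s^2$, and Bonami's inequality gives $\mathbb E_0Q^4\le81s^4$. By the Paley-Zygmund inequality applied to the positive part of $Q$, we have $\mathbb P_0(Q\ge cs)\ge c$. Since relative entropy is nonnegative,
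$$\mathbb E_JQ\ge\log\mathbb E_0e^Q\ge\log\big(1+c(e^{cs}-1-cs)\big)\ge c'(s^2\wedge s).$$

Let $Z=(X_uX_v)_{u<v}$. We have $\mathbb E_JQ\le s\|\mathbb E_JZ\|_2$. Since $\sum_{u<v}|J_{uv}|\le s^2/\theta$, we also have $\mathbb E_JQ\le(s^2/\theta)\|\mathbb E_JZ\|_\infty$. Therefore $\|\mathbb E_JZ\|_2\ge c'$ or $\|\mathbb E_JZ\|_\infty\ge c'\theta$.

Under the null, $\mathbb E_0Z=0$ and $\mathbb E_0ZZ^\top=I$. Lemma B.2 with $p=\binom d2$ detects the first case from $O(d\log d)$ samples. Test (T1) detects the second from $O(\theta^{-2}\log d)$ samples.

*Lower bound.* By (9), it suffices to treat $n=o(d/\log d)$. Let $m=2\lfloor\epsilon_0d\rfloor$ for a small constant $\epsilon_0>0$. Place the clique of Lemma A.2 on a uniformly random $m$-set. Multiply its coordinates by independent random signs, chosen once for all samples. The result is a model in $\mathcal M$.

For two independent draws with overlap $k$, let $x\in\{\pm1\}^k$ list the products of the two signs on the overlap. Its sum $t$ is a sum of $k$ independent uniform signs. Define $\chi$ as in Appendix A.3. Then $\chi_j=\hat\nu([j])^2e_j(x)$, and $\chi_1=0$. For $2\le j\le k$, inequality (1) with $r=j/(|t|+\sqrt{jk})$ gives
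$$|\chi_j|\le\big(e^{3/2}B(|t|+\sqrt{jk})/m\big)^j .$$

If $k\le k_0:=m/(4e^{3/2}B)$, the base of this power is at most $1/2$. Hence
$$|\chi(1)-1|\le C\sum_{j\ge2}2^{2-j}(t^2+jk)/m^2\le C(t^2+k)/m^2 .$$
Since $nk/m^2\le n/m\to0$ and $t/\sqrt k$ is subgaussian, this event contributes at most $1+o(1)$ to $\mathbb E\chi(1)^n$.

For $\epsilon_0$ small, (6) gives $\mathbb P(k>k_0)\le e^{-k_0}$. The remaining contribution is at most $(m+1)^ne^{-k_0}$, which tends to zero. Thus $\|L\|\to1$. □
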